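# Designing Experiments around Historical Data: Exact Minimax Policy Evaluation under Localized Reward Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

We study policy evaluation from an experiment and a historical control dataset when rewards have shifted, by arbitrary amounts, in $s$ unknown contexts out of $K$. Under Neyman allocation, no estimator improves on the experimental-data-only rate once $s\gtrsim\sqrt K$. We show that this barrier comes from the design, and we find the exact asymptotic minimax mean square error (MSE) over all designs and estimators. For equally weighted contexts and abundant history, it is the experimental-data-only MSE multiplied by
$$\sqrt{\frac{2}{\pi e}}\cdot\frac{s\log s}{K}.$$
History therefore improves the rate exactly when $s=o(K/\log K)$. The optimal design keeps sampling a context for as long as its squared estimated shift exceeds the variance of that estimate. We also find the exact constant for non-adaptive designs, where a heavy-tailed random allocation beats Neyman allocation by a polynomial factor, and we determine how much history is needed up to a logarithm. The lower bound rests on an inequality for stopped Brownian motion.

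## 1. Introduction

**Motivation.** Li et al. (2024) combine an experimental-data-only (EDO) estimator with one built from historical controls. Their aim is to come close to an oracle whether the reward shift is small, moderate or large. They use one weight for the whole population and take the experiment as given. Often, however, history has gone stale in only part of the population, and the experimenter decides where to collect new controls.

**Example 1: Holdout traffic.** A platform operates in many city-by-hour markets. Local events have changed some of them, and it must decide where to spend a limited amount of control traffic.

**Example 2: Registry controls.** A trial recruits by site and risk group. Standard care has changed in a few unidentified strata since a registry was compiled.

**Challenge.** The difficulty lies in moderate shifts. One that is comparable to its standard error cannot be detected reliably. Across $s$ contexts these biases add before they are squared, so the MSE grows like $s^2$. For an oracle that knows the shifted contexts, it grows like $s$. No choice of weights, pessimistic or otherwise, repairs this under Neyman allocation (Collier et al., 2017).

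**Contributions.**

**Methodologically,** we respond to a moderate shift by collecting more data. The hybrid procedure of Li et al. (2024, Appendix B) separates three regimes at $1$ and $\sqrt{\log n}$ standard errors, and must be told the regime. Our design applies these boundaries, the second up to a constant, to a running $z$-statistic in each context:

- When $|z|\le1$, it stops and borrows.
- When $|z|$ is moderate, it keeps sampling.
- When $|z|$ is large, it corrects the historical estimate, with an inverse probability weight that accounts for similar contexts stopped by mistake.

**Theoretically,** we prove that this design is asymptotically minimax among all sequential designs, including the constant. No separation of the nonzero shifts from zero is assumed. Table 1 summarizes the case of equal weights. For unequal weights, $\log s$ is replaced by an entropy.

**Table 1.** Worst-case MSE for the control value, divided by that of the EDO estimator, with abundant history.

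| Design | Relative MSE |
|---|---|
| Neyman, best estimator (Collier et al., 2017) | order $(s^2/K)\log(1+K/s^2)$ |
| Best non-adaptive (Theorem 3) | $(2+o(1))\,(s/K)\log s\cdot\log\{(K/s)\log s\}$ |
| Best sequential (Theorem 3) | $(\sqrt{2/(\pi e)}+o(1))\,(s/K)\log s$ |
| Neyman, oracle knowing the shifted contexts | $s/K$ |

## 2. Related Work

**Data integration.** For a given experiment, the trade-off between gains under no shift and losses under moderate shift is studied by Bickel (1984), Chen et al. (2021) and Armstrong et al. (2025). Li et al. (2024) address it through pessimism. We optimize the experiment as well.

**Design with external data.** Rosenman and Owen (2021) use observational data to plan a stratified experiment. Epanomeritakis and Viviano (2025) choose experiments by a regret criterion under unknown bias. Gao et al. (2026) and Zhang et al. (2026) propose adaptive designs that use external data. To our knowledge, neither the minimax risk under localized shift nor the polynomial suboptimality of Neyman allocation has been established. Kiefer (1958) observed, for testing problems, that randomized unbalanced designs can beat symmetric ones.

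**Sparse functionals and adaptive sampling.** With exact history, our problem is to estimate the sum of a sparse Gaussian mean vector. Existing rates take the noise levels as given (Cai and Low, 2004; Collier et al., 2017, 2018; Xie and Huang, 2025). For $K$ coordinates with noise variance $\sigma^2$, Theorem 1 of Collier et al. (2017) gives the minimax order $\sigma^2s^2\log(1+K/s^2)$. Work on adaptive sensing has treated detection and support recovery (Haupt et al., 2011; Castro, 2014).

The closest method is that of Lee and Valiant (2021). They estimate the fraction of positive coins in a population with a known gap, with matching bounds up to constants. They abandon unpromising coins early, reduce adaptive lower bounds to single coins, and find a logarithmic advantage for adaptivity. Our problem has no gap, so all magnitudes of shift compete for one budget.

We also borrow inverse probability weighting (Horvitz and Thompson, 1952) and randomized levels of effort (Rhee and Glynn, 2015). The boundary $|z|=1$ is classically critical for the mean exit time (Breiman, 1967; Shepp, 1967). Our Brownian inequality is proved by the special-function method used by Davis (1976).

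## 3. Designs and Estimators

**Summary.** We describe the model, then a sequential design, then a non-adaptive one.

**Data.** Context $k\in\{1,\dots,K\}$ has known probability $p_k$. A control unit in this context yields an independent reward $N(r_{e,k},\sigma_k^2)$, with $\sigma_k$ known. History provides independent averages $\hat r_{h,k}\sim N(r_{h,k},\sigma_k^2/N_k)$. Put $N_{\min}=\min_kN_k$ and $\omega_k=p_k\sigma_k$, and scale the rewards so that $\sum_k\omega_k=1$.

A *sequential design* chooses the contexts of at most $n$ control units one at a time, using history, earlier rewards and random numbers. A *non-adaptive design* does not use the experimental rewards. Neyman allocation gives $n\omega_k$ units to context $k$, and its EDO estimator has MSE $1/n$, up to rounding.

**Objective.** We estimate the control value $\eta=\sum_kp_kr_{e,k}$, the part of the average treatment effect (ATE) that history informs. Corollary 2 returns to the ATE. Define the reward shift and the shifted mass by
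$$b_k=\frac{r_{e,k}-r_{h,k}}{\sigma_k},\qquad \rho(b)=\sum_k\omega_k\mathbb I(b_k\ne0).$$
Given $\rho\in(0,1)$, let
$$\mathcal R_{\rm seq}=\inf_{\text{design},\,\hat\eta}\ \sup_{r_h,\ b:\,\rho(b)\le\rho}\mathbb E(\hat\eta-\eta)^2 .$$
Define $\mathcal R_{\rm non}$ in the same way over non-adaptive designs. The answers involve
$$\ell=\sum_k\omega_k\log\frac{\rho}{\omega_k},\qquad L=\log\frac\ell\rho,\qquad \kappa=\mathbb E(Z^2-1)_+=\sqrt{\frac2{\pi e}},$$
where $Z\sim N(0,1)$. For equal weights, $\rho=s/K$ and $\ell=\log s$.

Put $\beta_k=(r_{e,k}-\hat r_{h,k})/\sigma_k\sim N(b_k,1/N_k)$. Given history, the residuals $(\text{reward}-\hat r_{h,k})/\sigma_k$ are $N(\beta_k,1)$. Both proposed estimators start from
$$\tilde\eta=\sum_kp_k\hat r_{h,k}+\sum_k\omega_k\hat\beta_k,\qquad\text{so that}\qquad \tilde\eta-\eta=\sum_k\omega_k(\hat\beta_k-\beta_k).\tag{1}$$

**The sequential design.** Fix $\varepsilon\in(0,1/32]$ and set
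$$h=13\sqrt{\log n},\quad \lambda_k=\frac{(1-2\varepsilon)n\omega_k}{\kappa\ell},\quad t_{0,k}=\frac{\lambda_k}\varepsilon,\quad \Lambda=\min\Big\{N_{\min},\frac{\rho nh^2}{\varepsilon\ell}\Big\}.$$
Contexts are handled separately, so we omit $k$. The *check times* are the numbers $2^jt_0\le\Lambda$, $j\ge0$.

Interpolate the partial sums of the residuals by simulated Brownian bridges. This gives a path $X(t)=\beta t+B(t)$, where $B$ is a standard Brownian motion independent of $\beta$. Observing it up to time $t$ uses $\lceil t\rceil$ units. Let $X'(t)=\beta t+B'(t)$ be a second path built from fresh units. The unbiased estimate of $\beta^2$ is
$$Y(t)=\{X(t)/t\}^2-1/t.$$
With an independent $U$ uniform on $(0,1)$, call the context *active* at time $t\ge t_0$ on the event
$$A_t=\{U\le\lambda Y(t_0),\ \ Y(t')>0\text{ for all }t'\in[t_0,t]\}.$$
Let $g(t,x)=\mathbb P(A_t\mid X(t)=x)$. This is a Brownian bridge probability and involves no unknown parameter.

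**Definition 1 (Sequential Design).** In each context:

1. Observe $X$ up to $t_0$, and continue while the context is active, up to time $\Lambda$.
2. If the context is active at a check time with $|X(t)|\ge h\sqrt t$, pause and *flag* it. An unflagged context receives $\hat\beta=0$.
3. In a flagged context, observe $X'$ until the first check time $\nu$ with $|X'(\nu)|\ge3h\sqrt\nu$. Put $\nu=\infty$ if there is none. If $\nu<\infty$, resume $X$ up to $\nu$ while the context stays active. Set
$$\hat\beta=\mathbb I\{\nu<\infty,\ A_\nu,\ |X(\nu)|\ge h\sqrt\nu\}\,\frac{X(\nu)}{\nu\,g(\nu,X(\nu))}.\tag{2}$$

As a safeguard, first collect a separate sample of $\lceil\varepsilon n\omega_k\rceil$ units per context, with EDO estimator $\hat\eta_e$. The final estimator $\hat\eta_{\rm seq}$ is the projection of $\tilde\eta$ onto the interval $\hat\eta_e\pm h/\sqrt{\varepsilon n}$. If the budget $n$ runs out, report $\hat\eta_e$.

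**Remark 1.** The reason for this design is that $Y$ is a martingale in reversed time, which makes $g\approx\lambda Y(t)_+$ when this is small. A context with a small shift $\beta$ stays active indefinitely with probability about $\lambda\beta^2$. Its weighted correction then has variance about $1/\lambda$, whatever $\beta$ is. An unshifted context is active at time $t$ with probability about $\kappa\lambda/t$. Integrating this cost over $t$ produces $\kappa\ell$.

**The non-adaptive design.** Set $d_k=\lfloor(1-2\varepsilon)n\omega_k/\ell\rfloor$, $\bar\Lambda=\lfloor\rho n\rfloor$ and $\bar h^2=2(1+\varepsilon)L$.

**Definition 2 (Heavy-tailed Design).** In each context, draw $T=\min\{\bar\Lambda,\lfloor d/U\rfloor\}$. Collect $T$ screening residuals, with partial sums $X(t)$, and $\lceil\varepsilon T\rceil$ further residuals. Let $\nu$ be the first time on the grid $t_j=\lceil d(1+\varepsilon)^j\rceil$, $j\ge0$, with $|X(t_j)|\ge\bar h\sqrt{t_j}$.

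If $\nu\le T$, let $\hat\beta$ be $\nu/d$ times the mean of the first $\lceil\varepsilon\nu\rceil$ further residuals. Otherwise let $\hat\beta=0$. Report $\hat\eta_{\rm non}=\tilde\eta$. If the drawn allocation exceeds $n$, use Neyman allocation and the EDO estimator instead.

## 4. Theoretical Properties

**Summary.** Theorems 1 and 2 bound the MSEs of the two designs. Theorem 3 shows that both constants are optimal. Theorem 4 treats limited history. All quantities may vary as $n\to\infty$.

**Assumption 1 (Many Contexts).** For a fixed $\gamma>0$ and all $k$, $(\log n)^2/n\le\omega_k\le\rho n^{-\gamma}$.

**Assumption 2 (Localized Shift).** $\rho\log n\to0$.

**Assumption 3 (Abundant History).** $N_{\min}/(\rho n)\to\infty$ and $\sum_k\omega_k^2/N_k=o(\rho\ell/n)$.

Assumption 1 gives $\gamma\log n\le\ell\le\log n$ and $K=o(n)$. Corollary 1 shows that Assumption 2 is necessary for a gain in rate.

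### 4.1 Properties of the Proposed Estimators

The first bound also tolerates small shifts in every context. Let
$$m(b)=\sum_k\omega_k\min\{1,\sqrt\Lambda\,|b_k|\}\le\rho(b).$$

**Theorem 1 (MSE of the sequential design).** Suppose Assumptions 1 and 2 hold and $N_{\min}/(n\max_k\omega_k)\to\infty$. For fixed $\varepsilon$ and large $n$, every $r_h$ and every $b$ with $m(b)\le\rho$ satisfy
$$\mathrm{MSE}(\hat\eta_{\rm seq})\le(\kappa+32\varepsilon)\frac{\ell\,m(b)}n+\sum_k\frac{\omega_k^2}{N_k}+\frac{26h^2m(b)^2}{N_{\min}}+n^{-4}.$$
For completely arbitrary $b$, the MSE is at most $2(1+h^2)/(\varepsilon n)$.

The design thus needs only an upper bound on the shifted mass and adapts to the actual mass. If the upper bound is wrong, it loses at most a logarithmic factor to the EDO estimator.

**Theorem 2 (MSE of the heavy-tailed design).** Under Assumptions 1–3, for fixed $\varepsilon$ and large $n$,
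$$\sup_{r_h,\ \rho(b)\le\rho}\mathrm{MSE}(\hat\eta_{\rm non})\le(2+O(\varepsilon))\frac{\rho\ell L}n.$$
This remains true when rewards and historical averages are only sub-Gaussian, with variance proxies $\sigma_k^2$ and $\sigma_k^2/N_k$.

### 4.2 Optimality over All Designs

**Theorem 3 (Exact minimax MSE).** Under Assumptions 1–3,
$$\mathcal R_{\rm seq}=(1+o(1))\sqrt{\frac2{\pi e}}\ \frac{\rho\ell}{n}.$$
If also $\rho\ell L\to0$, then $\mathcal R_{\rm non}=(2+o(1))\rho\ell L/n$. Both lower bounds hold without Assumption 3, even if $r_h$ is known.

**Corollary 1 (How much shift can be tolerated).** Let $\omega_k=1/K$, $\rho=s/K$, $n^\gamma\le s<K\le n/(\log n)^2$ and $N_{\min}\ge n$. Then $n\mathcal R_{\rm seq}\to0$ if and only if $s=o(K/\log K)$.

**Corollary 2 (ATE).** Suppose the design also allocates $n_1$ treated units, whose Gaussian rewards have unrestricted means and known standard deviations $\sigma_{1,k}$. Suppose their smallest Neyman sample size diverges. Under Assumptions 1–3, the minimax MSE for the ATE is
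$$(1+o(1))\Big\{\frac{(\sum_kp_k\sigma_{1,k})^2}{n_1}+\frac{\kappa\rho\ell}n\Big\}.$$

For example, if $\sigma_{1,k}=\sigma_k$ and $\rho\ell\ll n/n_1\ll1$, this is $(1+o(1))/(n+n_1)$. It equals what could be achieved with a known control value, and is a quarter of the best EDO variance at the same total size.

**Theorem 4 (How much history is needed).** Let $\omega_k=1/K$, $\rho=s/K$ and $N_k=N/K$, with $N/n\to\infty$. Under Assumptions 1 and 2,
$$\min\Big\{\frac1n,\ \frac1N+\frac{s\log s}{Kn}+\frac{s^2}{KN}\Big\}\lesssim\mathcal R_{\rm seq}\lesssim\min\Big\{\frac1n,\ \frac1N+\frac{s\log s}{Kn}+\frac{s^2\log n}{KN}\Big\}.$$

The best design therefore tolerates about $\min\{K,\sqrt{KN/n}\}$ shifted contexts, up to logarithms. Neyman allocation stops at $\sqrt K$ however large $N$ is.

**Remark 2 (Scope).** These results are asymptotic, and the tuning constants were chosen for the proofs. The sequential constant is specific to Gaussian rewards with known variances. The experimenter must be able to obtain $O(\rho n)$ units from a chosen context. We do not treat carryover effects or report numerical experiments.

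## Appendix A. Proofs of the Theorems in Section 4

### A.1 Notation and Auxiliary Lemmas

Throughout, $\varepsilon$ is fixed and $n$ is large. Order terms are uniform in the contexts and parameters. They may depend on $\varepsilon$ and $\gamma$, except that $O(\varepsilon)$ has an absolute constant. We write $\phi$ for the standard normal density.

We use Bernstein's inequality in the following form. For independent variables in $[0,a]$ whose means sum to at most $\mu$,
$$\mathbb P(\text{sum}>\mu+x)\le\exp[-x^2/\{2a(\mu+x)\}].\tag{3}$$

The first two lemmas assume the conditions of Theorem 1. All four are proved in Appendix B.

**Lemma 1.** For $t\ge t_0$:

(i) $\mathbb P(A_t\mid\beta)\le\lambda(\kappa/t+\beta^2)$.

(ii) If $|x|\ge h\sqrt t$, then $(x/t)^2\{1/g(t,x)-1\}\le(1+6\varepsilon)/\lambda$.

**Lemma 2.** Run steps 1–3 of Definition 1 in one context without a budget limit, and let $C\le2\Lambda+2$ be the number of units used.

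(i) For every $b$,
$$|\mathbb E(\hat\beta-\beta)|\le\frac{5h}{\sqrt\Lambda}+n^{-4},\qquad\mathbb E(\hat\beta-\beta)^2\le\frac{1+9\varepsilon}\lambda,$$
$$\mathbb EC\le3+2t_0+\kappa\lambda\log(\Lambda/t_0)+75\lambda h^2.$$

(ii) If $|b|\le\Lambda^{-1/2}$, then $\mathbb E\hat\beta^2\le n^{-10}$ and $\mathbb EC\le3+t_0+\kappa\lambda\log(\Lambda/t_0)+2\lambda$.

**Lemma 3 (Brownian inequality).** Let $u(z)=0$ for $|z|\le1$, and otherwise let
$$u(z)=2(z^2-1)\int_1^{|z|}\frac{e^{(y^2-1)/2}-y}{(y^2-1)^2}\,dy.$$
Then $u\ge0$, and $u(z)\phi(z)\sim\kappa|z|^{-3}$ as $|z|\to\infty$. For a Brownian motion $B$ in any filtration and any bounded stopping time $T$,
$$\mathbb E\big[T\,u(B_T/\sqrt T)\big]\le\mathbb ET,$$
where the integrand is zero on $\{T=0\}$.

The last lemma concerns the following Bayesian model.

- The parameter $\theta$ has density $\theta_0^{-1}\cos^2(\pi\theta/(2\theta_0))$ on $[-\theta_0,\theta_0]$.
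- Given $\theta$, the $b_k$ are independent, with densities affine in $\theta$ and bounded scores. The probability $\mu_k=\mathbb P_\theta(b_k\ne0)$ does not depend on $\theta$.
- Context $k$ produces $N(e_k+b_k,1)$ observations. The $e_k$ are independent centered Gaussians, possibly zero, and are independent of $(\theta,b)$.

Fix a design. Let $T_k$ be its count in context $k$, and let $Q_k=\mathbb P_\theta(\cdot\mid b_k=0)$. Let $f_k(\theta;t,x)$ be the marginal likelihood ratio against $b_k=0$ of $t$ observations with sum $x$. Unless stated otherwise, it is evaluated at the final count and sum.

**Lemma 4.** Suppose $\sum_k\omega_k(e_k+b_k)$ has mean $\psi\theta$ and variance at most $V$, given $\theta$. Suppose that
$$\mathbb E_{Q_k}[(\partial_\theta f_k)^2/f_k]\le I\,\mathbb E_{Q_k}T_k\quad\text{for all }k,\theta.$$
Let $G=\{\rho(b)\le\rho\}$. The Bayes risk $R$, conditional on $G$, of any estimator of this sum satisfies
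$$(\sqrt R+\sqrt V)^2+4\psi^2\theta_0^2\,\mathbb P(G^c)\ge\frac{\psi^2}{nI/(1-\max_k\mu_k)+\pi^2/\theta_0^2}.$$

### A.2 Upper Bounds

**Proof of Theorem 1.** First ignore the budget. The summands in (1) are then independent. The contexts with $|b_k|>\Lambda^{-1/2}$ have total weight at most $m(b)$. Apply Lemma 2(i) to them.

In every other context, Lemma 2(ii) bounds the absolute bias by $|b_k|+n^{-5}$ and the variance by $1/N_k+3n^{-5}$. Therefore
$$\mathrm{Var}(\tilde\eta)\le\frac{1+9\varepsilon}{1-2\varepsilon}\,\frac{\kappa\ell\,m(b)}n+\sum_k\frac{\omega_k^2}{N_k}+3n^{-5},\qquad|\mathbb E\tilde\eta-\eta|\le\frac{5h\,m(b)}{\sqrt\Lambda}+n^{-4}.$$
The first variance term is at most $(\kappa+6\varepsilon)\ell m(b)/n$. The squared bias is at most $26h^2m(b)^2/\Lambda+26n^{-8}$. Since $m(b)\le\rho$,
$$\frac{h^2m(b)^2}\Lambda\le\frac{\varepsilon\ell\,m(b)}n+\frac{h^2m(b)^2}{N_{\min}}.$$
This gives the claimed bound for $\tilde\eta$, with remainder $O(n^{-5})$.

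We next check the budget. We have
$$\log(\Lambda/t_{0,k})\le\log(\rho/\omega_k)+2\log h,\qquad\sum_k\kappa\lambda_k\log(\rho/\omega_k)=(1-2\varepsilon)n.$$
Also $\sum_k\lambda_k=O(n/\log n)$ and $K=o(n)$. The terms $75\lambda_kh^2=O(n\omega_k)$ are needed only on a set of weight at most $\rho$, so they total $o(n)$. Including the safeguard sample, the expected cost is at most $(1-\varepsilon+o(1))n$. As $\Lambda=O(\rho n)=o(n/\log n)$, (3) shows that the budget runs out with probability at most $n^{-10}$.

Finally, $\hat\eta_e-\eta$ is centered Gaussian with variance at most $1/(\varepsilon n)$, and always
$$|\hat\eta_{\rm seq}-\eta|\le|\hat\eta_e-\eta|+h/\sqrt{\varepsilon n}.$$
This proves the statement for arbitrary $b$. If the budget suffices and the safeguard interval contains $\eta$, projection can only reduce the error. The complementary event has probability $O(n^{-10})$. By the last display and Cauchy–Schwarz, it contributes $O(n^{-5})$ to the MSE. ∎

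**Proof of Theorem 2.** We use only sub-Gaussian bounds. Since $\mathbb ET_k\le d_k\{1+\log(\bar\Lambda/d_k)\}$, the expected allocation is at most
$$(1+\varepsilon)(1-2\varepsilon+o(1))n+K\le(1-\varepsilon+o(1))n.$$
By (3), the fallback has probability at most $n^{-10}$, and its MSE is $O(1/n)$. It remains to analyze $\tilde\eta$.

Fix a context, condition on $\beta\neq0$, and define $\nu$ on an infinite screening sequence. We have $t_{j+1}\le(1+2\varepsilon)t_j$ and $\mathbb P(\nu>t_j)\le\exp\{-(|\beta|\sqrt{t_j}-\bar h)_+^2/2\}$. Comparing $\sum_j(t_{j+1}-t_j)\mathbb P(\nu>t_j)$ with an integral gives
$$\beta^2\,\mathbb E(\nu-d)\le(1+2\varepsilon)\int_0^\infty2y\,e^{-(y-\bar h)_+^2/2}dy\le(1+2\varepsilon)(\bar h+2)^2.\tag{4}$$
On $\{\nu\le\bar\Lambda\}$ we have $\mathbb P(T\ge\nu\mid\nu)=d/\nu$. Hence $\hat\beta$ has conditional mean $\beta$ and conditional second moment at most $\beta^2\nu/d+1/(\varepsilon d)$. On $\{\nu>\bar\Lambda\}$, the squared error is $\beta^2\le\beta^2(\nu/d-1)$, because $\bar\Lambda\ge2d$. By (4) and Markov's inequality,
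$$\mathbb E(\hat\beta-\beta)^2\le\frac{(1+2\varepsilon)(\bar h+2)^2+1/\varepsilon}{d},\qquad|\mathbb E(\hat\beta-\beta)|\le|\beta|\,\mathbb P(\nu>\bar\Lambda)^{1/2}\le\frac{2(\bar h+2)}{\sqrt{\bar\Lambda}}.$$
The final bounds also hold at $\beta=0$, and hence unconditionally. The shifted contexts thus contribute variance at most $(2+O(\varepsilon))\rho\ell L/n$ and bias $O(\sqrt{\rho L/n})$.

Now let $b_k=0$. Unconditionally, $X(t)/\sqrt t$ has variance proxy $1+t/N_k=1+o(1)$ for $t\le\bar\Lambda$. There are $O(\ell)$ such grid points, so
$$q:=\mathbb P(\nu\le\bar\Lambda)=O\big(\ell(\rho/\ell)^{1+\varepsilon/2}\big)=o(\rho).$$
Integrating the tail of $\beta$ gives $\mathbb E[\beta^2;\nu\le\bar\Lambda]=O(q\log(e/q)/N_k)=O(\rho L/N_k)$. Consequently
$$\mathbb E\hat\beta^2\le\frac{\bar\Lambda}d\,O\Big(\frac{\rho L}{N_k}\Big)+\frac q{\varepsilon d}=o\Big(\frac{\rho L}d\Big),\qquad|\mathbb E\hat\beta|=O\big(\rho\sqrt{L/N_k}\big).$$
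The unshifted contexts contribute variance at most $2\sum_k\omega_k^2/N_k+o(\rho\ell L/n)$ and bias $O(\sqrt{\rho L/n})$. Assumption 3 and $\ell\to\infty$ complete the proof. ∎

### A.3 Lower Bounds

**Proof of Theorem 3.** The upper bounds follow from Theorems 1 and 2 by letting $\varepsilon\downarrow0$. For the lower bounds, put $\Gamma=\kappa$ in the sequential case and $\Gamma=2L$ in the non-adaptive case.

*Step 1: a prior spread evenly over scales.* Fix $r_h=0$, so that history is only a source of random numbers. Use Lemma 4 with $e_k=0$ and $\theta_0=\varepsilon$. Set
$$a^2=\frac{\Gamma\ell^2}{\rho n},\qquad \bar a_k^2=\frac\Gamma{n\omega_k},\qquad c=\frac{(1-\varepsilon)\rho}\ell,\qquad\ell_k=\log\frac{\bar a_k^2}{a^2}.$$
Then $0<\ell_k\le\log n$ and $\sum_k\omega_k\ell_k=\ell-2\log\ell$. Give $b_k$ the density
$$\frac c{|b|}\Big(1+\frac{\theta a}b\Big)\quad\text{on }a\le|b|\le \bar a_k,$$
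and put the remaining mass at zero. Direct integration gives
$$\mu_k=c\ell_k=O(\rho),\qquad\psi=ca(\ell-2\log\ell),\qquad V=\sum_k\omega_k^2c\,\bar a_k^2=c\Gamma/n.$$
Since $\mathbb E\rho(b)\le(1-\varepsilon)\rho$ and $\omega_k\le\rho n^{-\gamma}$, (3) gives $\mathbb P(G^c)\le\exp(-\varepsilon^2n^\gamma/2)$.

*Step 2: a pointwise information bound.* Fix $k$ and $t>0$, and write $z=x/\sqrt t$. We have
$$\partial_\theta f_k=ca\int_a^{\bar a_k}2\sinh(bx)e^{-b^2t/2}\frac{db}{b^2},$$
$$f_k\ge\max\Big\{\frac12,\ (1-\varepsilon)c\int_a^{\bar a_k}2\cosh(bx)e^{-b^2t/2}\frac{db}b\Big\}.$$
The derivative vanishes when $x=0$, in particular for an unsampled context. Otherwise split it as $F_1+F_2$, according to whether $b|x|\le1$ or $b|x|>1$.

On the first range $|\sinh(bx)|\le2b|x|$, so $F_1^2/f_k\le8a^2\mu_k^2x^2$. For the second range, define
$$w_j(z)=\int_{1/|z|}^\infty2\cosh(yz)e^{-y^2/2}y^{-j}dy.$$
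Substituting $y=b\sqrt t$ gives $|F_2|\le ca\sqrt t\,w_2(z)\le2ca\sqrt t\,|z|e^{z^2/2}$. Cauchy–Schwarz with the second lower bound on $f_k$ also gives $F_2^2/f_k\le ca^2t\,w_3(z)/(1-\varepsilon)$. Thus, for any $H>0$,
$$\frac{(\partial_\theta f_k)^2}{a^2f_k}\le O(\rho^2)x^2+16c^2tz^2e^{z^2}\mathbb I(|z|\le H)+\frac{1+\varepsilon}{1-\varepsilon}\,c\,t\,w_3(z)\mathbb I(|z|>H).\tag{5}$$
Moreover, as $|z|\to\infty$,
$$w_3(z)\phi(z)=\int_{1/|z|}^\infty\{\phi(y-z)+\phi(y+z)\}y^{-3}dy\sim|z|^{-3}.\tag{6}$$
Indeed, the range $y\le|z|/2$ contributes at most $z^2\phi(z/2)$, and dominated convergence handles the rest.

*Step 3: sequential designs.* Under $Q_k$, the partial sums in context $k$ are a standard Brownian motion at integer times. Put the other contexts' entire reward sequences and the design's random numbers into the initial $\sigma$-field. Then $T_k$ is a bounded stopping time.

By (6) and Lemma 3, there is a constant $H=H(\varepsilon)$ with $w_3\le(1+\varepsilon)u/\kappa$ on $|z|>H$. Take expectations in (5), using Wald's identity $\mathbb Ex^2=\mathbb ET_k$ for the first term and Lemma 3 for the third. The result is at most
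$$\Big\{O(\rho^2)+O(c^2)+\frac{(1+\varepsilon)^2c}{(1-\varepsilon)\kappa}\Big\}\mathbb E_{Q_k}T_k.$$
Since $\rho\ell\to0$, the first two terms are $o(c)$. Lemma 4 therefore applies with
$$I=(1+O(\varepsilon))\,ca^2/\Gamma.\tag{7}$$

*Step 4: non-adaptive designs.* Now $z$ is standard normal under $Q_k$, given $T_k>0$. Take $H^2=2(1-\varepsilon)L$. After division by $t$, the expectations of the three terms in (5) are, respectively,
$$O(\rho^2)=o(c/L),\qquad O(c^2H^3e^{H^2/2})=O(cL^{3/2}e^{-\varepsilon L})=o(c/L),\qquad\frac{(1+O(\varepsilon))c}{H^2}.$$
The first uses $\rho\ell L\to0$, and the third uses (6). Hence (7) holds again.

*Step 5: conclusion.* In both cases $nI\asymp\ell\to\infty$. The right side of Lemma 4 is therefore
$$(1+o(1))\frac{\psi^2}{nI}\ge(1-O(\varepsilon))\frac{\Gamma\rho\ell}n.$$
Both $V$ and $\psi^2\mathbb P(G^c)$ are of smaller order. The prior conditioned on $G$ is supported on the parameter class, so its Bayes risk bounds the minimax risk from below. Let $\varepsilon\downarrow0$. ∎

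**Proof of Corollary 1.** Here $\log K\asymp\log n$. If $\rho\log n\to0$, Assumptions 1–3 hold and Theorem 3 applies.

Conversely, suppose $n\mathcal R_{\rm seq}\to0$ along a subsequence on which $\rho\log n$ is bounded away from zero. Choose $\rho'\in[(\log n)^{-2},\rho]$ with $n\mathcal R_{\rm seq}\ll\rho'\log n\to0$. Assumption 1 holds for $\rho'$ with exponent $\gamma/2$. The lower bound on this smaller class gives $n\mathcal R_{\rm seq}\gtrsim\rho'\log n$, a contradiction. ∎

**Proof of Corollary 2.** For the upper bound, use Neyman allocation in the treatment arm and Theorem 3 in the control arm.

For the lower bound, take the conditioned control prior above and independent $N(0,v)$ priors on the treatment means. The likelihood factorizes over the arms, so the posterior variances of the two values add. The treatment rewards act as random numbers for the control design, so Step 5 bounds the expected control variance. By Cauchy–Schwarz, the treatment posterior variance is at least
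$$\Big(\sum_kp_k\sigma_{1,k}\Big)^2\Big/\Big(n_1+\sum_k\sigma_{1,k}^2/v\Big).$$
Let $v\to\infty$. ∎

**Proof of Theorem 4.** The upper bound follows from Theorem 1 and the EDO estimator. Theorem 3 supplies the lower bound of order $s\log s/(Kn)$.

Put $M=N/K$, and give the $r_{h,k}/\sigma_k$ independent $N(0,1/M)$ priors. Each then equals its posterior mean given history plus an independent $e_k\sim N(0,1/(2M))$. Subtract these posterior means from the observations and the target. With $b=0$, the posterior variance of $\eta$ is $K^{-2}\sum_k(2M+T_k)^{-1}$. Hence
$$\mathcal R_{\rm seq}\ge1/(2N+n)\ge1/(3N).\tag{8}$$

Next let $b_k=\pm(2M)^{-1/2}$ with probabilities $\rho(1\pm\theta)/4$, and $b_k=0$ otherwise. Take $\theta_0^2=\min\{1/4,M/(\rho^2n)\}$. Then $\psi^2=\rho^2/(8M)$, $V=1/N$ is a valid variance bound, and $\mathbb P(G^c)\to0$. Writing $y=\sqrt{2M}\,x/(2M+t)$ and $v=t/(2M+t)$, Gaussian integration gives
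$$f_k=1-\frac\rho2+\frac\rho2(\cosh y+\theta\sinh y)e^{-v/2}.$$
Under $Q_k$, the values of $y$ at counts $t\le t'$ have covariance $t/(2M+t)$. So $y$ is a Brownian motion sampled at the times $v\le1$.

By convexity and the growth of $u$, $\sinh^2y\le v\sinh^2(y/\sqrt v)\lesssim v\{1+u(y/\sqrt v)\}$. Lemma 3 now gives
$$\mathbb E_{Q_k}[(\partial_\theta f_k)^2/f_k]\lesssim\rho^2\,\mathbb E_{Q_k}v\le\rho^2\,\mathbb E_{Q_k}T_k/M.$$
The right side of Lemma 4 is thus at least a constant times $\psi^2\theta_0^2$, which absorbs the term involving $\mathbb P(G^c)$. We obtain $\mathcal R_{\rm seq}+1/N\gtrsim\min\{\rho^2/M,1/n\}$. Combine this with (8) and $\rho^2/M=s^2/(KN)$. ∎

## Appendix B. Auxiliary Lemmas

**Proof of Lemma 1.** Condition on $X(t)=x$. By symmetry take $w=x/t\ge0$. Put $y=\lambda Y(t)$, and assume $y>0$, since otherwise $g=0$.

By time inversion, $W(v)=vX(1/v)$ for $1/t\le v\le v_0:=1/t_0$ is a standard Brownian motion started at $w$. So $S(v)=W(v)^2-v=Y(1/v)$ is a martingale. Let $S_*\ge0$ be its value when stopped at its first zero or at $v_0$. Then
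$$g=\mathbb E\min(1,\lambda S_*),\qquad\mathbb E\lambda S_*=y.$$

(i) It follows that $g\le\lambda Y(t)_+$. With $\delta=\beta\sqrt t$,
$$t\,\mathbb E[Y(t)_+\mid\beta]=\delta^2+\mathbb E\{1-(Z+\delta)^2\}_+\le\delta^2+\kappa.$$
The inequality holds because a convolution of symmetric unimodal functions is largest at zero.

(ii) On the region $w'\ge\sqrt v$, write $S=w'^2-v$ and define
$$\Psi(v,w')=S^2+8v^{3/2}(w'-\sqrt v).$$
Then $S^2\le\Psi\le S^2+4vS$, and
$$(\partial_v+\tfrac12\partial_{w'}^2)\Psi=4w'^2+12\sqrt v\,w'-16v\le10S.$$
Itô's formula gives $\mathbb ES_*^2\le Y(t)^2+14v_0Y(t)$. Since $\lambda v_0=\varepsilon$ and $\min(1,r)\ge r-r^2/4$,
$$g\ge y(1-y/4-7\varepsilon/2).$$

Suppose $y\le2$. The function $(1-y/4-7\varepsilon/2)(1+5\varepsilon+y)$ is concave in $y$ and at least $1$ at both $y=0$ and $y=2$. Hence $1/g-1\le(1+5\varepsilon)/y$. The claim follows from $\lambda w^2\le y/(1-h^{-2})$.

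Suppose $y>2$. If $W$ stays above $3w/4$, then $\lambda S\ge9/8-\varepsilon\ge1$ throughout. The Brownian maximal inequality gives $1-g\le e^{-\xi}$, where $\xi=w^2/(32v_0)$. Thus $w^2(1/g-1)\le w^2/\xi=32\varepsilon/\lambda\le1/\lambda$. ∎

**Proof of Lemma 2.** The assumptions give $1\le\lambda\le n$ and $\lambda h^2/\Lambda\to0$. There are $O(\log n)$ check times.

Define both paths and $\nu$ whether or not they are observed. The event in (2) implies that the context is flagged, so (2) holds in every context. Let
$$D=\mathbb I\{\nu<\infty,\ |X(\nu)|\ge h\sqrt\nu\}\,X(\nu)/\nu.$$
Given $\beta$, the time $\nu$ is independent of $(X,U)$. Conditionally on $(\beta,\nu,X(\nu))$, the estimator $\hat\beta$ therefore has mean $D$. By Lemma 1(ii), its conditional variance is at most $(1+6\varepsilon)\mathbb I(\nu<\infty)/\lambda$.

*(i) Error.* Condition on $\beta$. Let $\zeta$ be the largest of $|B(t)|/\sqrt t$ and $|B'(t)|/\sqrt t$ over the check times. The event $\mathcal E=\{\zeta<h/2\}$ fails with probability at most $n^{-20}$. On $\mathcal E$:

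- If $\nu<\infty$, then $|\beta|\sqrt\nu\ge5h/2$, so $|X(\nu)|\ge h\sqrt\nu$.
- If $\nu=\infty$, the last check time exceeds $\Lambda/2$ and gives $|\beta|\le5h/\sqrt\Lambda$.

So on $\mathcal E$, the error $D-\beta$ equals
$$E=\mathbb I(\nu<\infty)\frac{B(\nu)}\nu-\beta\,\mathbb I\big(\nu=\infty,\ |\beta|\le5h/\sqrt\Lambda\big).$$
Everywhere, $|D-\beta|$ and $|E|$ are at most $(5h+\zeta)/\sqrt{t_0}$. For the former, note that whenever the indicator in $D$ vanishes, one path lies below its threshold at a check time, which bounds $|\beta|$. Cauchy–Schwarz then gives $\mathbb E(D-\beta-E)^2\le n^{-8}$.

Since $\nu$ is independent of $B$, we have $|\mathbb EE|\le5h/\sqrt\Lambda$ and $\mathbb EE^2\le\varepsilon/\lambda+25h^2/\Lambda$. This proves the bias bound and gives $\mathbb E(D-\beta)^2\le3\varepsilon/\lambda$. Adding the conditional variance proves the second-moment bound.

*(i) Cost.* Almost surely $\beta\ne0$. On $\mathcal E$, both thresholds are exceeded at any check time with $|\beta|\sqrt t\ge7h/2$. Neither path is therefore observed beyond
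$$\bar t=\min\{\Lambda,\max(t_0,25h^2/\beta^2)\}.$$
By Lemma 1(i), the expected length of the first path on $\mathcal E$ is at most
$$t_0+\int_{t_0}^{\bar t}\lambda(\kappa/t+\beta^2)\,dt\le t_0+\kappa\lambda\log(\Lambda/t_0)+25\lambda h^2.$$
On $\mathcal E$, a flag requires the context to be active at time $\max\{t_0,h^2/(4\beta^2)\}$. By Lemma 1(i), this has probability at most $2\lambda\beta^2$. The second path thus contributes at most $t_0+50\lambda h^2$. Rounding and $\mathcal E^c$ add at most $3$.

*(ii)* Unconditionally, for $t\le\Lambda\le N_k$, both $X(t)/\sqrt t$ and $X'(t)/\sqrt t$ are Gaussian with mean in $[-1,1]$ and variance at most $2$. So a flag has probability at most $n^{-20}$, and $\mathbb P(\nu<\infty)\le n^{-30}$. Also $\mathbb ED^4=O(\log n)$. Cauchy–Schwarz and the conditional variance bound give $\mathbb E\hat\beta^2\le n^{-10}$.

For the cost, integrate Lemma 1(i) over $[t_0,\Lambda]$ and use $\Lambda\,\mathbb E\beta^2\le2$. The second path and rounding add at most $3$. ∎

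**Proof of Lemma 3.** The integrand defining $u$ is nonnegative and tends to $1/4$ as $y\downarrow1$. Hence $u\ge0$, $u$ is $C^1$, and $u'$ is locally Lipschitz. L'Hôpital's rule gives $u(z)\sim2e^{(z^2-1)/2}|z|^{-3}$, which is the stated asymptotic. In particular $\mathbb Eu(Z)<\infty$.

Let $P(z)=z^2-1$, so that $P''-zP'+2P=0$. For $z>1$, the definition of $u$ gives
$$\phi\cdot(u'P-uP')=2\{\phi(1)-z\phi(z)\}.$$
Differentiating yields $\phi P\,(u''-zu'+2u)=2\phi P$. Therefore $F(t,x)=t\,u(x/\sqrt t)$ satisfies, almost everywhere,
$$\partial_tF+\tfrac12\partial_x^2F=u-\tfrac12zu'+\tfrac12u''=\mathbb I(|z|>1)\le1.$$
Itô's formula applies to $u(B_t/\sqrt t)$ because $u'$ is locally Lipschitz. It shows that $F(t,B_t)-t$ is a local supermartingale for $t\ge\delta>0$. Since $F\ge0$, localization and Fatou's lemma give
$$\mathbb E[F(T,B_T);T>\delta]\le\delta\,\mathbb Eu(Z)+\mathbb ET.$$
Let $\delta\downarrow0$. ∎

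**Proof of Lemma 4.** The design contributes a factor to the likelihood that does not involve the parameters. Hence the likelihood of $\theta$ is proportional to $\prod_kf_k$, and the observed data satisfy $d\mathbb P_\theta/dQ_k=f_k$.

Evaluated after each unit, $\partial_\theta\log f_k$ is the posterior mean of the score of $b_k$. It is therefore a bounded martingale started at zero. Only one of these $K$ martingales moves at each step, so they are orthogonal. The Fisher information is consequently
$$J(\theta)=\sum_k\mathbb E_{Q_k}\frac{(\partial_\theta f_k)^2}{f_k}\le I\sum_k\mathbb E_{Q_k}T_k\le\frac{nI}{1-\max_k\mu_k}.$$
The last step uses $\mathbb E_\theta T_k\ge(1-\mu_k)\mathbb E_{Q_k}T_k$.

The van Trees inequality (Gill and Levit, 1995) states that every estimator of $\psi\theta$ has Bayes MSE at least $\psi^2/\{\mathbb EJ(\theta)+J_0\}$, where $J_0$ is the Fisher information of the prior. It applies here because the likelihood is a positive polynomial in $\theta$ with bounded score, and the prior is smooth and vanishes at its endpoints. For our prior, $J_0=\pi^2/\theta_0^2$.

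Clip the given estimator to $[-\psi\theta_0,\psi\theta_0]$ and regard it as an estimator of $\psi\theta$. By the triangle inequality in $L^2$, its squared error on $G$ has expectation at most $(\sqrt R+\sqrt V)^2$. On $G^c$, its squared error is at most $4\psi^2\theta_0^2$. Comparing with the van Trees bound proves the lemma. ∎
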